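\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{From Trapping Sets Back to Cages: Asymptotically Tight Bounds for LDPC Codes and Expansion of Cages, for Fixed Girth and Most Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dehghan and Banihashemi used cages to construct small trapping sets of low-density parity-check (LDPC) codes. We prove an asymptotic converse. Fix $g\geq5$, let $n(k;g)$ be the order of a $k$-regular cage of girth $g$, and consider codes with variable degree $k$ and girth at least $2g$. For all $k$ outside a set of density zero, every trapping set that contains a cycle and has fewer than $(k-2)g$ unsatisfied checks has size at least $(1-o(1))n(k;g)$. This is asymptotically best possible. Moreover, for every $0<\varepsilon<1/2$ there is a $\beta>0$ such that three statements hold for a set of degrees of lower logarithmic density at least $1-\varepsilon$: every $(a,b)$ trapping set with $b\leq\beta ka$ has $a\geq(1-\varepsilon)n(k;g)$; every cage has edge expansion at least $\beta k$; and bit flipping corrects $\beta n(k;g)$ errors in every such code. We also show that, for each fixed $g$, the connectivity conjectures of Fu, Huang and Rodger and of Luko\v{t}ka, M\'a\v{c}ajov\'a and Rajn\'ik hold for all but $O(K^{3/4}\log^2K)$ degrees $k\leq K$. The main tool extracts an exactly regular subgraph, with little loss in degree, from a locally sparse graph of large girth that is almost regular.
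\end{abstract}

\section{Introduction}

When an iterative decoder of a low-density parity-check (LDPC) code fails at low noise, the remaining errors usually lie on a small set of variable nodes that violates few checks. A set of $a$ variable nodes that violates $b$ checks is called an $(a,b)$ \emph{trapping set}. For $b=0$, it is the support of a codeword. A designer can control the variable degree $k$ and the girth $2g$ of the Tanner graph, and would like to know how large these two parameters force the trapping sets to be.

Lower bounds have been obtained by counting the nodes of a tree~\cite{Tanner,CNVM,HB,LMR}. They therefore do not exceed the order of the Moore bound, which is $k^{\lfloor(g-1)/2\rfloor}$. Upper bounds come from \emph{cages}, the smallest regular graphs of a given girth~\cite{CNVM,DB}. Dehghan and Banihashemi~\cite{DB} showed that the lightest possible elementary codeword has weight $n(k;g)$, the order of a cage. For many values of $b$, they also constructed trapping sets of size $n(k;g)+O(1)$. Their bounds for elementary trapping sets match the minima known from computer search, which reach Tanner girth $10$. For larger girths, a few unsatisfied checks might allow a far smaller structure. Counting cannot be expected to exclude this: for $g=9,10$ and $g\geq13$, to our knowledge, even the exponent of $k$ in $n(k;g)$ is undetermined.

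In this work, we compare trapping sets with cages directly. We prove the following for every fixed $g\geq5$.
\begin{enumerate}
\item For a set of degrees of density one, every trapping set that contains a cycle and has $b<(k-2)g$ has size at least $(1-k^{-1/8})n(k;g)$ (Corollary~\ref{cor:tight}). For these degrees, the upper bounds listed in Table~\ref{tab} are asymptotically exact.
\item For all but $O(K^{3/4}\log^2K)$ degrees $k\leq K$, every cage is $k$-connected and cyclically $(k-2)g$-edge-connected (Theorem~\ref{th:conn}).
\item For $0<\varepsilon<1/2$ and a set of degrees of lower logarithmic density at least $1-\varepsilon$, the bound $(1-\varepsilon)n(k;g)$ holds whenever $b\leq\beta ka$, where $\beta=\beta(g,\varepsilon)>0$. For these degrees, all cages are expanders, and bit flipping corrects a constant fraction of the largest number of errors that girth could guarantee (Theorem~\ref{th:lin}).
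\end{enumerate}

The second result concerns two conjectures. Fu, Huang and Rodger~\cite{FHR} conjectured that every $k$-regular cage is $k$-connected. The published general bounds are about $k/2$ for odd $g\geq7$~\cite{BS}, and a fractional power of $k$ for even $g$, see, e.g.,~\cite{LBMM}. Luko\v{t}ka, M\'a\v{c}ajov\'a and Rajn\'ik~\cite{LMR} conjectured that separating two cycles of a cage requires the removal of $(k-2)g$ edges, with equality only when a $g$-cycle is cut off. They proved this for cages whose order is at most twice the Moore bound minus $g^2$. Expansion was considered by Eze and Jajcay~\cite{EJ} for fixed degree, under the hypothesis that the order stays close to the Moore bound. We make no hypothesis of this kind.

Our technique reverses that of~\cite{DB}. We convert a trapping set into an almost $k$-regular graph, and find in it an exactly regular subgraph of degree close to $k$. The trapping set is thus at least as large as a cage of slightly smaller degree. Since $n(k;g)$ is polynomially bounded in $k$, a standard averaging argument shows that a slight change in the degree seldom changes it much. Regular subgraphs of almost regular graphs were studied by Alon, Friedland and Kalai~\cite{AFK}, and by Chakraborti, Janzer, Methuku and Montgomery~\cite{CJMM}. From the latter we borrow the idea of deleting nodes of low degree at random. Both works lose a constant factor in the degree, which is too much here. Our main step is to avoid this loss, by using the girth to average out the errors of the random deletion.

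The results are asymptotic in the degree. They say nothing about the degrees $3$ to $6$ tabulated in~\cite{DB}, and they do not identify the exceptional degrees. In particular, we do not prove the two conjectures in full.

Section~\ref{sec2} collects notations and known results. Section~\ref{sec3} proves the theorem on regular subgraphs and applies it to trapping sets and cages. Section~\ref{sec4} concludes the paper, and two auxiliary facts are proved in the appendix.

\section{Preliminaries}
\label{sec2}

\subsection{Definitions and notations}

Graphs are finite, simple and nonempty. Throughout, $g\geq5$ is fixed and
\[
r=\lfloor(g-1)/2\rfloor\geq2 .
\]
Implied constants depend only on $g$, unless stated otherwise. The degree of a node $v$ in a graph $J$ is $d_J(v)$. If all degrees are at most $D$, the \emph{deficiency} of $J$ is
\[
\df_D(J)=\sum_v\,(D-d_J(v)).
\]
A \emph{$d$-factor} is a spanning $d$-regular subgraph. A graph is \emph{$(m,t)$-sparse} if each of its subgraphs with at most $m$ nodes has average degree at most $t$.

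All Tanner graphs below have variable degree $k$ and girth at least $2g$. Check degrees are arbitrary. A nonempty set $S$ of $a$ variable nodes is an \emph{$(a,b)$ trapping set} if exactly $b$ checks have an odd number of neighbors in $S$. It \emph{contains a cycle} if the subgraph formed by $S$ and its neighbors does. It is \emph{elementary} if no check has more than two neighbors in $S$, and is otherwise a non-elementary trapping set (NETS). An elementary set is \emph{leafless} (LETS) if each of its nodes has at least two satisfied checks. As in~\cite{DB}, we write ETSL for an elementary set that contains a cycle and is not leafless.

A set $\mathcal K$ of degrees has \emph{density one} if it omits $o(K)$ integers up to $K$. Its \emph{lower} and \emph{upper logarithmic densities} are the lower and upper limits of $(\log K)^{-1}\sum_{k\in\mathcal K,\,k\leq K}1/k$.

\subsection{Best known bounds on the minimum size of trapping sets}

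Let $M(k;g)=\Theta(k^r)$ be the Moore bound. The bounds of~\cite{HB} have this order. In the language of codes, the results of~\cite{LMR} give $a\geq M(k;g)-g^2/2$ for $k\geq11$, for elementary trapping sets that contain a cycle and have $b<(k-2)g$. This range of $b$ cannot be enlarged, since a cycle of length $2g$ gives a $(g,(k-2)g)$ trapping set.

Table~\ref{tab} lists upper bounds given by the constructions of~\cite[Theorems 2--4]{DB}. The first two rows are obtained by deleting disjoint edges from a cage, after subdividing one edge in the odd case. They are stated in~\cite{DB} for fewer values of $b$, but need only a matching with more than $kg/2$ edges, which a cage has when $k$ is large. The third row is obtained from the first by attaching a leaf.

\begin{table}[ht]
\caption{Upper bounds on the smallest size of trapping sets, for large $k$}
\label{tab}
\centering
\begin{tabular}{|l|l|c|}
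\hline
Category & Values of $b$ & Upper bound\\
\hline\hline
LETS & $b$ even, $0\leq b<(k-2)g$ & $n(k;g)$\\
\hline
LETS & $b$ and $k$ odd, $k-2\leq b<(k-2)g$ & $n(k;g)+1$\\
\hline
ETSL & $b-k$ even, $k\leq b<(k-2)g$ & $n(k;g)+1$\\
\hline
NETS & $b\in\{k,\,k+2,\,2k-2\}$ & $n(k;g)+2$\\
\hline
\end{tabular}
\end{table}

\subsection{Background on cages and factors}

A \emph{$(k;g)$-cage} is a $k$-regular graph of girth $g$ with the least possible order $n(k;g)$, which we shorten to $n(k)$. Every $k$-regular graph of girth at least $g$ has at least $n(k)$ nodes~\cite{FHR}. By the theorem of Alon, Hoory and Linial~\cite{AHL}, a graph $J$ of girth at least $g$ and average degree $\bar d\geq2$ satisfies
\begin{equation}\label{ahl}
|V(J)|\geq(\bar d-1)^r .
\end{equation}
Lazebnik, Ustimenko and Woldar~\cite{LUW} proved that $n(k)\leq2kq^{3g/4-\alpha}$. Here $q$ is the least odd prime power with $q\geq k$, and $\alpha=4,\frac{11}4,\frac72,\frac{13}4$ for $g\equiv0,1,2,3\pmod4$, respectively. Hence
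\begin{equation}\label{luw}
n(k)=O(k^{3r/2-1}).
\end{equation}
By Petersen's theorem, a regular graph of even degree has a $2$-factor. The function
\[
\nu(x)=n(2\lfloor x/2\rfloor),\qquad x\geq2,
\]
is therefore nondecreasing.

We use the deficiency form of Tutte's factor theorem~\cite[Chapters 32 and 33]{Sch}. For disjoint sets $X,Y\subseteq V(J)$, let
\[
\delta_d(X,Y)=d|Y|-d|X|-\sum_{v\in Y}d_{J-X}(v)+\omega(X,Y),
\]
where $\omega(X,Y)$ counts the components $Q$ of $J-X-Y$ for which $d|V(Q)|$ plus the number of edges from $Q$ to $Y$ is odd. Then
\begin{equation}\label{tutte}
\min_F\df_d(F)=\max_{X,Y}\delta_d(X,Y),
\end{equation}
where $F$ runs over the spanning subgraphs of $J$ with maximum degree at most $d$. Any such $F$ can be turned into a minimizer by exchanges along augmenting trails, and these exchanges lower no degree.

\section{From Trapping Sets to Cages: Derivation of Lower Bounds}
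\label{sec3}

We first replace trapping sets by ordinary graphs, so that all categories can be treated together.

\begin{lem}\label{lem:graph}
An $(a,b)$ trapping set exists in some Tanner graph if and only if there is a graph $H$ with $a$ nodes, girth at least $g$, maximum degree at most $k$ and $\df_k(H)=b$. If the trapping set contains a cycle, $H$ can be chosen to contain a cycle.
\end{lem}

\begin{proof}
At each check, pair its neighbors in the trapping set, leaving one unpaired if their number is odd. Take the pairs as the edges of $H$. Then $\df_k(H)=b$. A cycle of length $\ell\geq2$ in $H$ gives a closed trail of length $2\ell$ in the Tanner graph, so $\ell\geq g$. A given cycle of the Tanner graph visits each check at most once, and the pairs can be chosen to preserve it. Conversely, given $H$, place a check on every edge and attach $k-d_H(v)$ checks of degree one to each node $v$.
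\end{proof}

\subsection{Regular subgraphs of almost regular graphs}

\begin{theo}\label{th:reg}
There is a constant $C=C(g)\geq1$ with the following property. Let $m,t\geq2$ be integers. Let $H$ be an $(m,t)$-sparse graph with $a$ nodes, girth at least $g$ and maximum degree at most $k$, such that
\begin{equation}\label{hyp}
\df_k(H)\leq tm/4,\qquad t\geq\log_2a,\qquad m\leq a\leq m\,t^5k^{r-5}.
\end{equation}
Then $H$ has a $d$-regular subgraph for every integer $d$ with
\[
k/2\leq d\leq k-Ct\log_2(2a/m).
\]
\end{theo}

\begin{ex}
An average degree close to $k$ would not suffice. Take $\ell$ layers of equal size, and join consecutive layers by $(k/2)$-regular bipartite graphs. The average degree is $(1-1/\ell)k$. Yet every subgraph has a node of degree at most $k/2$, in the first layer that it meets. The same holds for covers of this graph, whose girth can be arbitrarily large.
\end{ex}

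The proof uses three lemmas, in which $H,a,m,t,k$ are as in the theorem. If a degree $d$ in the stated range exists, then $t\leq k/(2C)$. We may thus assume that $t/k$ is smaller than any required constant depending on $g$.

A \emph{$(D,\tau,B)$-graph} is a subgraph $J$ of $H$ with all degrees in $[D-\tau,D]$ and $\df_D(J)\leq B$. In the hypotheses of the lemmas, $D$ and $\tau$ are integers and
\begin{equation}\label{adm}
k/2\leq D\leq k,\qquad t\leq\tau\leq512t,\qquad B\geq mt^3/k^2 .
\end{equation}
By (\ref{hyp}), the last inequality gives
\begin{equation}\label{aB}
a\leq B\,t^2k^{r-3}.
\end{equation}

We also use the following \emph{tail bound}. Suppose that, for every $j$, a random set $Z$ contains any $j$ given nodes of a $(D,\tau,B)$-graph with probability at most $(\tau/D)^j$. A given node then has at least $6\tau$ neighbors in $Z$ with probability at most
\[
\binom D{6\tau}(\tau/D)^{6\tau}\leq(e/6)^{6\tau}\leq a^{-6}.
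\]
So, with probability at least $31/32$, no node has more than $6\tau$ neighbors in $Z$.

The first lemma puts Tutte's condition in a convenient form.

\begin{lem}\label{lem:tutte}
Let $J$ be a subgraph of $H$ with all degrees in $[3D/4,D]$, and let $4\leq s\leq d\leq D-s$. For disjoint $X,Y\subseteq V(J)$, put
\[
f=D-d_J,\qquad\phi=1_Y-1_X,\qquad W=\sum_{uv\in E(J)}|\phi(u)+\phi(v)| .
\]
Let $\omega_0$ count the components of $J-X-Y$ that send fewer than $D/4$ edges to $X\cup Y$. Then
\[
\delta_d(X,Y)\leq|\langle f,\phi\rangle|-\frac{s-4}D\,W+\omega_0 .
\]
Each of these $\omega_0$ components has more than $m$ nodes, and $\omega_0=O(a/k^r)$.
\end{lem}

\begin{proof}
Write $W=W^++W^-$ according to the sign of $\phi(u)+\phi(v)$. Then $W^+=\sum_{v\in Y}d_{J-X}(v)$ and $\sum_vd_J(v)\phi(v)=W^+-W^-$. Hence $D(|Y|-|X|)=\langle f,\phi\rangle+W^+-W^-$, and
\[
d(|Y|-|X|)-W^+=\frac dD\langle f,\phi\rangle-\frac{D-d}DW^+-\frac dDW^-\leq|\langle f,\phi\rangle|-\frac sDW .
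\]
Every edge leaving $X\cup Y$ contributes $1$ to $W$, so $\omega(X,Y)\leq\omega_0+4W/D$. This proves the inequality. A component counted by $\omega_0$ has average degree at least $D/2>t$. It has more than $m$ nodes by sparsity, and at least $(D/2-1)^r$ nodes by (\ref{ahl}).
\end{proof}

The next lemma is the main step. It multiplies the deficiency by $O(t/k)$, at a cost of $O(t)$ in the degree.

\begin{lem}\label{lem:reduce}
There is a constant $c=c(g)\geq1$ such that every $(D,\tau,B)$-graph $J$ contains a $(D-25r\tau,\,8\tau,\,cBt/k)$-graph.
\end{lem}

\begin{proof}
Let $f=D-d_J$, and let $P$ be the adjacency matrix of $J$ divided by $D$. It is symmetric and nonnegative, with row sums at most one. Thus it increases neither the $\ell_1$ norm nor the $\ell_\infty$ norm.

Put each node $v$ into a set $Z$ independently with probability $f(v)/D$, and let $h=D\cdot1_Z$. Then $\mathbb Eh=f$, and $(Ph)(v)$ is the number of neighbors of $v$ in $Z$. A closed walk of length $2r<g$ runs over a tree, so it consists of $r$ steps away from its starting node and $r$ forced steps back. Therefore $(P^{2r})_{vv}\leq(4/D)^r$, and
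\[
\mathbb E\|P^r(f-h)\|_2^2=\sum_v\mathrm{Var}(h(v))\,(P^{2r})_{vv}\leq DB(4/D)^r .
\]
The Cauchy--Schwarz inequality and (\ref{aB}) give
\[
\mathbb E\|P^r(f-h)\|_1\leq\sqrt{aDB(4/D)^r}=O(Bt/k).
\]
By Markov's inequality and the tail bound, we can fix $Z$ such that
\begin{equ}\label{Z}
\end{equ}
\begin{equation}\label{choice}
\|h\|_1\leq4B,\qquad\|Ph\|_\infty\leq6\tau,\qquad\|P^r(f-h)\|_1=O(Bt/k).
\end{equation}
The graph $J'=J-Z$ is nonempty and has degrees in $[D-7\tau,D]$. On its nodes, $f'=D-d_{J'}$ equals $f+Ph$.

Take disjoint $X,Y\subseteq V(J')$, and define $\phi$ and $W$ in $J'$ as in Lemma~\ref{lem:tutte}. Extend $\phi$ by zero on $Z$. For $v\notin Z$,
\[
D\,(\phi+P\phi)(v)=f'(v)\phi(v)+\sum_{u:\,uv\in E(J')}(\phi(u)+\phi(v)),
\]
while $|(\phi+P\phi)(v)|\leq1$ for $v\in Z$. Let $\mu$ be a nonnegative vector with $\|\mu\|_\infty\leq6\tau$ and $\|\mu\|_1\leq4B$. Since $P$ is symmetric and $|Z|\leq4B/D$,
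\begin{equation}\label{step}
|\langle(I+P)\mu,\phi\rangle|\leq\frac{12\tau}DW+\frac{7\tau}D\cdot4B+6\tau|Z|=\frac{12\tau}DW+O(Bt/k).
\end{equation}
Now consider the telescoping identity
\[
f+Ph=\sum_{j=0}^{r-1}(-1)^j(I+P)P^jf-\sum_{j=1}^{r-1}(-1)^j(I+P)P^jh+(-1)^rP^r(f-h).
\]
By (\ref{choice}), the estimate (\ref{step}) applies to all $2r-1$ terms of the two sums, and the last term has $\ell_1$ norm $O(Bt/k)$. Consequently,
\[
|\langle f',\phi\rangle|\leq\frac{24r\tau}DW+O(Bt/k).
\]
Apply Lemma~\ref{lem:tutte} to $J'$ with $s=25r\tau$ and degree $D'=D-s$. We have $s-4\geq24r\tau$, and $a/k^r\leq Bt/k$ by (\ref{aB}). So $\delta_{D'}(X,Y)=O(Bt/k)$ for all $X,Y$. By (\ref{tutte}), $J'$ has a spanning subgraph $F$ of maximum degree at most $D'$ with $\df_{D'}(F)=O(Bt/k)$.

It remains to control the minimum degree of $F$. By Vizing's theorem, $J'$ has a proper edge coloring with $D+1$ colors, and each node misses at most $7\tau+1$ of them. The union of any $D'$ color classes thus has degrees in $[D'-8\tau,D']$. We take $F$ to be a minimizer in (\ref{tutte}) obtained from this union without lowering any degree.
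\end{proof}

The third lemma shows that an obstruction to exact regularity leads to a simpler graph.

\begin{lem}\label{lem:split}
Let $J$ be a $(D,\tau,B)$-graph with no $d$-regular subgraph, where $k/2\leq d\leq D-32\tau$. Then $J$ has a subgraph $J^*$ with at least $m$ nodes and $\df_D(J^*)=O(Bk/t)$, such that either (a) $|V(J^*)|\leq|V(J)|/2$, or (b) $J^*$ is bipartite and $J$ is not.
\end{lem}

\begin{proof}
By (\ref{ahl}), $a\geq(k/5)^r$. Hence (\ref{aB}) gives $B\geq5^{-r}k^3/t^2\geq k$.

If $J$ is not bipartite, delete at most one node to make its order even. If $J$ is bipartite, fix classes $A_1,A_2$ with $j=|A_1|-|A_2|\geq0$, and delete a uniformly random set of $j$ nodes from $A_1$. Counting the edges from both sides shows that
\[
Dj\leq\sum_{v\in A_1}(D-d_J(v))\leq\min\{B,\tau|A_1|\},
\]
so the tail bound applies. In either case, we can obtain a $(D,7\tau,2B)$-graph $J'$ of even order. If $J$ is bipartite, the classes of $J'$ have equal size.

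We note that $|V(J')|\geq3m$. Indeed, $|V(J')|>m$ by sparsity. If $|V(J')|<3m$, a random set of $m$ nodes would induce expected average degree at least $\frac{3D}4\cdot\frac{m-1}{3m-2}\geq3D/16>t$.

Since $J'$ has even order and no $d$-factor, (\ref{tutte}) gives $X,Y$ with $\delta_d(X,Y)\geq2$. In the notation of Lemma~\ref{lem:tutte}, applied to $J'$ with $s=32\tau$,
\begin{equation}\label{viol}
2\leq|\langle f,\phi\rangle|-\frac{28\tau}DW+\omega_0 .
\end{equation}
As $\|f\|_1\leq2B$ and $\omega_0=O(B)$, it follows that $W=O(Bk/t)$.

Suppose that $V(J')$ splits into two parts, each with at least $m$ nodes, that are joined by at most $W$ edges. The smaller part has deficiency at most $2B+W$, which gives (a). Assume from now on that there is no such split. At most $W$ edges leave any component of $J'-X-Y$, so $\omega_0\leq1$. Thus (\ref{viol}) yields
\begin{equation}\label{big}
|\langle f,\phi\rangle|>28\tau W/D .
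\end{equation}
Also, if $|Q|<m$ and at most $W$ edges leave a set $Q$, then sparsity gives
\begin{equation}\label{small}
|Q|\leq\frac W{3D/4-t}\leq\frac{2W}D .
\end{equation}

\emph{Case 1: $J$ is bipartite.} Let $\chi$ equal $1$ on one class of $J'$ and $-1$ on the other. The classes have equal size, so $\langle f,\chi\rangle=0$. The function $\psi=\chi\phi$ satisfies $\sum_{uv\in E(J')}|\psi(u)-\psi(v)|=W$. Hence at most $W$ edges leave each of its three level sets. The largest level set, say $\{\psi=i\}$, has at least $m$ nodes, so its complement $Q$ has fewer than $m$. The function $\phi-i\chi$ vanishes outside $Q$ and has absolute value at most $2$. By (\ref{small}),
\[
|\langle f,\phi\rangle|=|\langle f,\phi-i\chi\rangle|\leq14\tau|Q|\leq28\tau W/D,
\]
contrary to (\ref{big}).

\emph{Case 2: $J$ is not bipartite.} If $|X\cup Y|<m$, then (\ref{small}) gives $|\langle f,\phi\rangle|\leq14\tau W/D$, again contrary to (\ref{big}). So the complement $Q$ of $X\cup Y$ has fewer than $m$ nodes, and by (\ref{small}) it meets at most $2W$ edges. Delete these edges, together with the at most $W/2$ edges that lie inside $X$ or inside $Y$. The resulting graph is bipartite and has deficiency at most $2B+5W$, which gives (b).
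\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
Suppose that $H$ has no $d$-regular subgraph. We proceed in rounds. A round starts with an integer $D_0\leq k$ and a subgraph $J_0$ of $H$ with at least $m$ nodes, maximum degree at most $D_0$, and $\df_{D_0}(J_0)\leq tm/4$. The first round starts with $k$ and $H$.

Delete nodes of current degree less than $D_0-t$, one at a time, for as long as possible. When a node is deleted, its deficiency in $J_0$ plus its number of previously deleted neighbors exceeds $t$. If $i$ nodes have been deleted, with $1\leq i\leq m$, they span at most $ti/2$ edges. So $ti<tm/4+ti/2$, that is, $i<m/2$. The process therefore stops after fewer than $m/2$ deletions, and leaves a $(D_0,t,km)$-graph.

Three applications of Lemma~\ref{lem:reduce} now produce a $(D,512t,c^3mt^3/k^2)$-graph, where $D=D_0-1825rt$. Lemma~\ref{lem:split} gives a subgraph $J^*$ of it with at least $m$ nodes and
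\[
\df_D(J^*)=O(mt^2/k)\leq tm/4,
\]
since $t/k$ is small. The next round starts with $D$ and $J^*$.

Outcome (a) can occur at most $\log_2(a/m)$ times, and outcome (b) at most once. So at most $\log_2(a/m)+2\leq2\log_2(2a/m)$ rounds are started. If $C\geq3650r+2^{14}$, then $D\geq d+32\cdot512t$ throughout these rounds. The conditions (\ref{adm}) and the hypothesis of Lemma~\ref{lem:split} thus hold at every application. Every round that is started is therefore followed by another, which is a contradiction.
\end{proof}

\subsection{Trapping sets with few unsatisfied checks}

Fix $\theta\in[3/4,1)$. Let $\mathcal T_\theta(k)$ be the least size $a$ of an $(a,b)$ trapping set with
\[
b<ka/2\qquad\text{and}\qquad b\leq\tfrac14k^{\theta(r+1)} .
\]
The first condition excludes trivial structures such as small trees and short cycles. A cage shows that $\mathcal T_\theta(k)\leq n(k)$. In the next theorem, constants may depend on $\theta$ as well as on $g$.

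\begin{theo}\label{th:few}
(i) There is a constant $C'$ such that, for all sufficiently large $k$, we have $\mathcal T_\theta(k)\geq n(d)$ for every integer $d$ with $k/2\leq d\leq k-C'k^\theta\log k$.\\
(ii) For $0<\varepsilon<1$, the number of degrees $k\leq K$ with $\mathcal T_\theta(k)<(1-\varepsilon)n(k)$ is $O(\varepsilon^{-1}K^\theta\log^2K)$.
\end{theo}

\begin{proof}
$(i)$ Let $H$ be the graph given by Lemma~\ref{lem:graph} for a trapping set attaining $a=\mathcal T_\theta(k)$. Put $t=\lceil k^\theta\rceil+1$ and $m=(t-1)^r$. By (\ref{ahl}), $H$ is $(m,t)$-sparse. Its deficiency is at most $tm/4$. Its average degree exceeds $k/2$, so $a\geq(k/2-1)^r\geq m$.

By (\ref{luw}), $a\leq n(k)=O(k^{3r/2-1})$. On the other hand, $mt^5k^{r-5}\geq k^{(7r-5)/4}$, and this exponent is larger by $(r-1)/4$. Hence (\ref{hyp}) holds for large $k$, and $\log_2(2a/m)=O(\log k)$. By Theorem~\ref{th:reg}, $H$ has a $d$-regular subgraph. Its girth is at least $g$, so $a\geq n(d)$.

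$(ii)$ Let $K$ be large, and put $\Delta=\lceil C'(2K)^\theta\log(2K)\rceil+2$. For $K/2<k\leq K$, Part $(i)$ gives $\mathcal T_\theta(k)\geq\nu(k-\Delta)$. Applied to the degree $j=2\lfloor(k+\Delta)/2\rfloor$, it also gives
\begin{equation}\label{mono}
n(k)\leq\mathcal T_\theta(j)\leq n(j)=\nu(k+\Delta).
\end{equation}
Since $\nu$ is nondecreasing, telescoping and (\ref{luw}) show that
\[
\sum_{K/2<k\leq K}\log\frac{n(k)}{\mathcal T_\theta(k)}\leq\sum_{K/2<k\leq K}\log\frac{\nu(k+\Delta)}{\nu(k-\Delta)}\leq2\Delta\log\nu(2K)=O(K^\theta\log^2K).
\]
All terms on the left are nonnegative, and every exceptional degree contributes at least $\varepsilon$. Summing over dyadic ranges completes the proof.
\end{proof}

\begin{lem}\label{lem:cycle}
Let $k\geq4g^2$, and let $H$ be a graph as in Lemma~\ref{lem:graph} that contains a cycle. If $ka/2\leq b\leq(k-2)g$, then $H$ is a $g$-cycle and $b=(k-2)g$.
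\end{lem}

\begin{proof}
We have $g\leq a<2g$, so $b\geq ka-a^2>k(a-1)$. This forces $a=g$.
\end{proof}

\begin{cor}\label{cor:tight}
For all but $O(K^{7/8}\log^2K)$ degrees $k\leq K$, every trapping set that contains a cycle and has $b<(k-2)g$ has size at least $(1-k^{-1/8})n(k)$. For these degrees, the same lower bound holds in every row of Table~\ref{tab}.
\end{cor}

\begin{proof}
By Lemmas~\ref{lem:graph} and~\ref{lem:cycle}, such a set has $b<ka/2$ when $k$ is large. Apply Theorem~\ref{th:few}$(ii)$ to each dyadic range $(K/2,K]$, with $\theta=3/4$ and $\varepsilon=K^{-1/8}$.

The sets in the first three rows of the table contain cycles. A NETS has $a\geq3$, and $a=3$ forces $b=3k-2$. So the sets in the last row have $a\geq4$ and $b<2k\leq ka/2$.
\end{proof}

\subsection{Connectivity of cages}

The smaller side of a cut in a cage gives a trapping set of size at most $n(k)/2$. This leads to the conjectured connectivity.

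\begin{theo}\label{th:conn}
For all but $O(K^{3/4}\log^2K)$ degrees $k\leq K$, every $(k;g)$-cage has the following properties.\\
(i) It is $k$-connected, and every separating set of $k$ nodes is the neighborhood of a node.\\
(ii) Every set of edges whose removal leaves two components containing cycles has size at least $(k-2)g$. If equality holds, one of these components is a $g$-cycle.
\end{theo}

\begin{proof}
Use Theorem~\ref{th:few}$(ii)$ with $\theta=3/4$ and $\varepsilon=1/3$, and let $k$ be large and not exceptional. Then $k^2\leq\frac14k^{3(r+1)/4}$. By Lemma~\ref{lem:graph}, every subgraph of the cage with $a\leq n(k)/2$ nodes and deficiency $b\leq k^2$ satisfies
\begin{equation}\label{side}
b\geq ka/2 .
\end{equation}

$(i)$ Let $S$ be a separating set with $|S|\leq k$. A smallest component left by its removal has deficiency at most $k^2$. By (\ref{side}), it has $a\leq2k$ nodes. Two nodes have at most one common neighbor, so any $j$ nodes of this component have at least $jk-\binom j2$ neighbors in total. Hence
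\[
a+k\geq jk-\binom j2\qquad\text{for all }j\leq a .
\]
If $a\geq2$, then $j=2$ gives $a\geq k-1\geq4$. Then $j=4$ gives $a\geq3k-6>2k$, a contradiction. So the component is a single node, and $S$ is its neighborhood.

$(ii)$ Suppose that the set has at most $(k-2)g$ edges. The smaller of the two components has deficiency at most $2(k-2)g\leq k^2$. Let $H$ be the subgraph of the cage induced by its nodes. The deficiency of $H$ is at most the number of removed edges, and $H$ satisfies (\ref{side}). By Lemma~\ref{lem:cycle}, $H$ is a $g$-cycle and exactly $(k-2)g$ edges were removed.
\end{proof}

\subsection{Trapping sets with linearly many unsatisfied checks}

So far, sparsity has come from the Moore bound. To let $b$ grow in proportion to $ka$, we need sparsity up to a constant fraction of $n(k)$. We obtain it from two facts, proved in the appendix. The first is a form of a theorem of~\cite{CJMM}, with explicit constants.

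\begin{fact}\label{f:const}
Let $0<\eta\leq1$. A graph with maximum degree at most $k$ and average degree at least $\eta k$ has a $d$-regular subgraph for every integer $1\leq d\leq\eta^2k/500$.
\end{fact}

\begin{fact}\label{f:log}
Let $0<x<y$ and $\gamma>0$. The set of $k$ with $\nu(yk)>(y/x)^\gamma\nu(xk)$ has upper logarithmic density at most $2r/\gamma$.
\end{fact}

The \emph{serial bit-flipping} decoder repeatedly flips one bit that lies in more unsatisfied than satisfied checks, until no such bit remains.

\begin{theo}\label{th:lin}
For every $0<\varepsilon<1/2$, there are $\beta=\beta(g,\varepsilon)>0$ and a set $\mathcal K$ of lower logarithmic density at least $1-\varepsilon$ such that the following hold for all $k\in\mathcal K$.\\
(i) Every $(a,b)$ trapping set with $b\leq\beta ka$ has $a\geq(1-\varepsilon)n(k)$.\\
(ii) In every $(k;g)$-cage, at least $\beta k|A|$ edges leave each set $A$ of at most $n(k)/2$ nodes.\\
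(iii) On every Tanner graph with variable degree $k$ and girth at least $2g$, serial bit flipping corrects every pattern of at most $\beta n(k)$ errors.
\end{theo}

\begin{proof}
Let $\gamma=4r/\varepsilon$, and choose $0<\sigma<1/4$ with $\big(\frac{1-\sigma}{1+\sigma}\big)^\gamma\geq1-\varepsilon$. Since $\eta\log(1/\eta)\to0$ as $\eta\to0$, we can choose $0<\eta<1/8$ such that
\[
2C\eta\log_2(4L)\leq\sigma,\qquad\text{where }L=(1000/\eta^2)^\gamma .
\]
Put $\beta=\eta/(8L)$. Let $\mathcal K$ consist of the sufficiently large $k$ for which
\begin{equation}\label{good}
\nu(2k)\leq L\,\nu(\eta^2k/500),\qquad\nu((1-\sigma)k)\geq(1-\varepsilon)\,\nu((1+\sigma)k).
\end{equation}
By Fact~\ref{f:log}, each condition fails on a set of upper logarithmic density at most $\varepsilon/2$. So $\mathcal K$ has the required density.

For $k\in\mathcal K$, set $t=\lceil\eta k\rceil\leq2\eta k$ and $m=\nu(\eta^2k/500)-1$. By Fact~\ref{f:const}, every graph with girth at least $g$ and maximum degree at most $k$ is $(m,t)$-sparse. By (\ref{mono}) and (\ref{good}),
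\begin{equation}\label{nm}
n(k)\leq\nu((1+\sigma)k)\leq\nu(2k)\leq2Lm .
\end{equation}

$(i)$ Suppose that $a<(1-\varepsilon)n(k)$, and let $H$ be given by Lemma~\ref{lem:graph}. Its average degree is at least $(1-\beta)k>t$, so $m<a\leq2Lm$. Its deficiency is at most $2\beta kLm\leq tm/4$. The other conditions in (\ref{hyp}) hold for large $k$, because $\log a=O(\log k)$ and $t^5k^{r-5}\geq\eta^5k^r$. Moreover, $Ct\log_2(2a/m)\leq\sigma k$. By Theorem~\ref{th:reg}, $H$ has a regular subgraph of degree $2\lfloor(1-\sigma)k/2\rfloor$. Hence (\ref{good}) and (\ref{nm}) give $a\geq\nu((1-\sigma)k)\geq(1-\varepsilon)n(k)$, a contradiction.

$(ii)$ The number of edges leaving $A$ is the deficiency of the subgraph induced by $A$. Since $|A|<(1-\varepsilon)n(k)$, the claim follows from Lemma~\ref{lem:graph} and Part $(i)$.

$(iii)$ We follow the argument of Sipser and Spielman~\cite{SS}. By Lemma~\ref{lem:graph} and sparsity, a pattern of $a$ errors with $1\leq a\leq m$ violates at least $(k-t)a>ka/2$ checks. Some bit can then be flipped. Initially there are at most $\beta n(k)\leq m/2$ errors, and hence at most $km/2$ unsatisfied checks. Each flip lowers the number of unsatisfied checks, and changes the number of errors by one. So the number of errors never reaches $m$, and the decoder stops only when it is zero.
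\end{proof}

\begin{rem}
Part $(iii)$ is optimal up to the factor $\beta$. Some Tanner graph with the given parameters has a codeword of weight $n(k)$, so no decoder can guarantee the correction of more than $n(k)/2$ errors.
\end{rem}

\section{Conclusion}
\label{sec4}

We showed that, for each fixed $g\geq5$ and almost all variable degrees, trapping sets that contain a cycle and have fewer than $(k-2)g$ unsatisfied checks are asymptotically no smaller than cages. The same method gave the conjectured connectivity of cages for almost all degrees. For a set of degrees of logarithmic density arbitrarily close to one, it also gave expansion of cages and a bit-flipping guarantee proportional to their order.

Apart from finitely many small degrees, the proofs exclude only degrees near which $n(k;g)$ grows unusually fast. If $n(k;g)\sim c_0k^\alpha$ for some constants $c_0,\alpha>0$, they give the conclusions of Theorems~\ref{th:conn} and~\ref{th:lin} for all sufficiently large $k$. We do not know how to remove the exceptional degrees without such a hypothesis.

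\section{Appendix}

\textbf{Proof of Fact~\ref{f:const}:} We count matchings by the sets of nodes that they cover, as in~\cite{JST}, and then make an extremal choice familiar from work on sunflowers~\cite{ALWZ}.

Let the graph have $p$ nodes, and pass to a spanning bipartite subgraph with $E\geq\eta kp/4$ edges. Since $p\geq\eta k$ and $\eta^2k\geq500$, we have $E\geq4k$. Put $\ell=\lceil E/(4k)\rceil$, so that $\eta p/16\leq\ell\leq E/(2k)$. A set of fewer than $\ell$ edges meets fewer than $E/2$ edges. There are thus at least $(E/2)^\ell/\ell!\geq k^\ell$ matchings of size $\ell$. The number of node sets that they can cover is at most
\[
\binom p{2\ell}\leq(8e/\eta)^{2\ell}<(k/d)^\ell .
\]

Let $\pi(U)$ be the number of perfect matchings on a node set $U$, with $\pi(\emptyset)=1$. Choose $U$ to maximize $\pi(U)d^{-|U|/2}$. By the count above, the maximum exceeds $1$, so $U\neq\emptyset$. Give each edge $uv$ inside $U$ the weight $d\,\pi(U\setminus\{u,v\})/\pi(U)$. The weights at each node sum to $d$, and each weight is at most $1$ by maximality. Since the graph is bipartite, integrality of network flows gives a $d$-factor on $U$. \hfill$\blacksquare$

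\medskip
\textbf{Proof of Fact~\ref{f:log}:} The function $\log\nu$ is a step function with jumps $\lambda_j\geq0$ at integers $j$. A jump at $j$ contributes to $\log(\nu(yk)/\nu(xk))$ exactly when $j/y\leq k<j/x$. For all but finitely many $j$, the sum of $1/k$ over this range is at most $\frac43\log(y/x)$. By (\ref{luw}),
\[
\sum_{2/x\leq k\leq K}\frac1k\log\frac{\nu(yk)}{\nu(xk)}\leq\frac43\log\frac yx\cdot\log\nu(yK)+O(1)\leq2r\log\frac yx\cdot\log K+O(1),
\]
where the error terms may depend on $x$ and $y$. All terms on the left are nonnegative, and each $k$ in the given set contributes at least $(\gamma/k)\log(y/x)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, pp.~533--547, 1981.

\bibitem{CNVM} S.~K. Chilappagari, D.~V. Nguyen, B.~Vasi\'c, and M.~W. Marcellin, ``On trapping sets and guaranteed error correction capability of LDPC codes and GLDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~1600--1611, 2010.

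\bibitem{HB} Y.~Hashemi and A.~H. Banihashemi, ``Lower bounds on the size of smallest elementary and non-elementary trapping sets in variable-regular LDPC codes,'' \emph{IEEE Commun. Lett.}, vol.~21, pp.~1905--1908, 2017.

\bibitem{LMR} R.~Luko\v{t}ka, E.~M\'a\v{c}ajov\'a, and J.~Rajn\'ik, ``Cages and cyclic connectivity,'' arXiv:2503.07400, 2025.

\bibitem{DB} A.~Dehghan and A.~H. Banihashemi, ``From cages to trapping sets and codewords: A technique to derive tight upper bounds on the minimum size of trapping sets and minimum distance of LDPC codes,'' arXiv:1711.10539, 2017.

\bibitem{FHR} H.~L. Fu, K.~C. Huang, and C.~A. Rodger, ``Connectivity of cages,'' \emph{J. Graph Theory}, vol.~24, pp.~187--191, 1997.

\bibitem{BS} C.~Balbuena and J.~Salas, ``A new bound for the connectivity of cages,'' \emph{Appl. Math. Lett.}, vol.~25, pp.~1676--1680, 2012.

\bibitem{LBMM} Y.~Lin, C.~Balbuena, X.~Marcote, and M.~Miller, ``On the connectivity of $(k,g)$-cages of even girth,'' \emph{Discrete Math.}, vol.~308, pp.~3249--3256, 2008.

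\bibitem{EJ} L.~C. Eze and R.~Jajcay, ``Analogues of Bermond--Bollob\'as conjecture for cages yield expander families,'' arXiv:2409.06629, 2024.

\bibitem{AFK} N.~Alon, S.~Friedland, and G.~Kalai, ``Regular subgraphs of almost regular graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~37, pp.~79--91, 1984.

\bibitem{CJMM} D.~Chakraborti, O.~Janzer, A.~Methuku, and R.~Montgomery, ``Regular subgraphs at every density,'' arXiv preprint, 2024.

\bibitem{AHL} N.~Alon, S.~Hoory, and N.~Linial, ``The Moore bound for irregular graphs,'' \emph{Graphs Combin.}, vol.~18, pp.~53--57, 2002.

\bibitem{LUW} F.~Lazebnik, V.~A. Ustimenko, and A.~J. Woldar, ``New upper bounds on the order of cages,'' \emph{Electron. J. Combin.}, vol.~4, no.~2, R13, 1997.

\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~1710--1722, 1996.

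\bibitem{JST} O.~Janzer, B.~Sudakov, and I.~Tomon, ``Regular subgraphs of linear hypergraphs,'' arXiv:2208.10457, 2022.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, pp.~795--815, 2021.

\end{thebibliography}

\end{document}
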